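# Multiscale Local Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiscale form of local modal regression is developed for estimating a regression function of known smoothness, or one of its derivatives, at a point when an adversary may replace $k=o(n)$ of the $n$ observations. The error law is unknown. It is either symmetric and continuous in the covariate, or centered by a bounded score and, together with the design density, smooth in the covariate. Accuracy is measured by Huber's overshoot and undershoot risk, at any level from a constant below $1/2$ down to $\exp\{-o(n)\}$. For every error law with finite Fisher information, the estimator is asymptotically minimax among all estimators, including the constant. The same holds for densities of bounded variation once $k$ reaches a critical order. When the level tends to zero and the information is finite, we also determine every attainable tradeoff between efficiency and robustness. In that setting one estimator, which does not use $k$, is fully efficient on clean data and is, for every $k$ up to a given bound $o(n)$, as robust as an efficient estimator can be.

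*Key words:* Adaptive regression; Adversarial contamination; Fisher information; Minimax constant; Modal regression.

## 1 Introduction

Yao, Lindsay and Li (2012) introduced local modal regression (LMR) in order to combine robustness with efficiency. Their estimator is asymptotically normal, and its variance is that of local polynomial regression with the error variance replaced by

$$v(\sigma)=\mathrm E\{\phi_\sigma'(\epsilon)^2\}\big/\{\mathrm E\,\phi_\sigma''(\epsilon)\}^2, \tag{1.1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. They prove that $\inf_\sigma v(\sigma)$ never exceeds the error variance. The smaller factor $1/I$, with $I$ the Fisher information, was attained by Linton and Xiao (2007) and Jin, Su and Xiao (2015). Young, Shah and Samworth (2026) attain it for smoothly varying error laws without symmetry or independence. Their estimator is minimax in squared error up to a factor depending on smoothness and dimension. None of these results allows corrupted observations. For corrupted observations, Du et al. (2018), Zhao and Wan (2024) and Li and Neykov (2026) give rates of convergence but not sharp constants.

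We treat the unknown error law and the outliers together and find the sharp constant. It is the value of one convex problem, whatever the smoothness, dimension and order of the derivative. With few outliers the constant depends on the error law through its Fisher information, and with many it depends on the total variation of the error density. A data-driven combination of modal scores at different bandwidths attains the constant at both ends and throughout the transition. At high confidence levels we also find exactly what is lost when the number of outliers is unknown.

Section 2 defines the estimator and states the results with their restrictions. Section 3 works out examples, and Section 4 discusses related ideas and limitations. The Appendix contains the conditions and proofs.

## 2 Multiscale Local Modal Regression Estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y=m(X)+\epsilon$ and $X\in\mathbb R^d$ has density $f$. Take the point of interest to be $0$. For known $\beta,L,\Theta>0$, with $p$ the largest integer strictly below $\beta$, suppose that

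$$\Big|m(x)-\sum_{|l|\le p}\theta_lx^l\Big|\le L|x|^\beta,\qquad \max_l|\theta_l|\le\Theta. \tag{2.1}$$

The target is the Taylor coefficient $\theta=\theta_v$, for a multi-index $v$ with $|v|\le p$. Write $f_0=f(0)>0$, and let $G$ be the law of $\epsilon$ given $X=0$. Both are unknown.

We consider two models, specified in the Appendix. In model (S) the conditional error law is symmetric and weakly continuous at $0$. In model (N) it may be asymmetric, but the joint law of $(X,\epsilon)$ is smooth in $x$, and $\mathrm E\{\ell'(\epsilon)\mid X\}=0$ for a known loss $\ell$ with bounded derivatives. In model (S) we put $\ell=\log\cosh$. Neither model requires a density or moments for the errors. Tuning LMR over all $\sigma$ already presupposes symmetry, because $\mathrm E\phi'_\sigma(\epsilon)=0$ for every $\sigma$ only if $\epsilon$ is symmetric (see the proof of Lemma A.2).

An adversary, who knows the distribution and the sample and may randomize, replaces at most $k$ pairs by arbitrary pairs. Following Huber (1968), define the risk $r(\check\theta,k)$ of an estimator $\check\theta$ as the infimum of those $r\ge0$ for which

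$$P(\check\theta>\theta+r)\le\alpha\quad\text{and}\quad P(\check\theta<\theta-r)\le\alpha$$

for every distribution in the model and every such adversary. The level $\alpha$ may depend on $n$, and $z=\Phi^{-1}(1-\alpha)$.

A *score* is a bounded Borel function $w(u,e)$ on $\mathbb R^d\times\mathbb R$ that vanishes for large $|u|$ and is continuously differentiable in $e$ with bounded derivative. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, where $\mu(du,de)=f_0\,du\,G(de)$. Put $\operatorname{osc}(w)=\sup w-\inf w$ and

$$\kappa_w(u)=f_0\int\partial_ew(u,e)\,G(de),\qquad M(w)=\Big(\int u^l\kappa_w\,du\Big)_{|l|\le p},\qquad B(w)=L\int|u|^\beta|\kappa_w|\,du .$$

With $\mathbf 1_v$ the unit vector at position $v$, define

$$\Pi_{s,b}(w)=B(w)+s\|w\|+b\operatorname{osc}(w),\qquad \rho(s,b)=\inf\{\Pi_{s,b}(w):M(w)=\mathbf 1_v\}. \tag{2.2}$$

The three terms account for smoothing bias, noise and outliers. The minimax risk will turn out to be

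$$\rho_n(k)=\rho(z/\sqrt n,\;k/n).$$

Replacing $w(u,e)$ by $\tau^{-d-|v|}w(u/\tau,e)$ shows that

$$\rho(\tau^{\beta+d/2}s,\;\tau^{\beta+d}b)=\tau^{\beta-|v|}\rho(s,b),\qquad\tau>0. \tag{2.3}$$

Let the bandwidth $h$ solve $h^\beta=z(nh^d)^{-1/2}+k/(nh^d)$, and set

$$N=nh^d,\qquad\delta=h^\beta,\qquad a=z/(\delta\sqrt N),\qquad b=k/(N\delta).$$

Then $a+b=1$ and $\rho_n(k)=h^{\beta-|v|}\rho(a,b)$. The weights $a$ and $b$ are comparable when $k$ is of the critical order $k_c=n(z^2/n)^{(\beta+d)/(2\beta+d)}$.

### 2.1 One-step algorithm

Let $K$ range over finite rational combinations of indicators of bounded boxes with rational corners, and let $\sigma$ range over the positive rationals.

- In model (S), the dictionary consists of all $K(u)\phi_\sigma'(e)$.
- In model (N), it consists of all $K(u)\ell'(e)$, together with those $K(u)\phi_\sigma(e)$ and $K(u)\phi_\sigma'(e)$ for which $\int u^lK=0$ whenever $|l|\le\beta$.

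List the dictionary as $w_j(u,e)=K_j(u)\chi_j(e)$, $j\ge1$. After multiplying by constants and inserting zeros in the list, we may assume that $|K_j|,|\chi_j|,|\chi_j'|,|\chi_j''|\le1$ and that $K_j(u)=0$ for $|u|>j$. We use the first $J$ terms, with $J\to\infty$ slowly, and write $w_{\mathbf c}=\sum_{j\le J}c_jw_j$.

The following steps are applied to the observed data, with $U_i=X_i/h$. Polynomials $Q=\sum_{|l|\le p}Q_lu^l$ are identified with their coefficient vectors.

**Pilot step.** Let $\tilde Q$ minimize $\sum_{|U_i|\le1}\ell\{Y_i-Q(U_i)\}$ subject to $\max_l|Q_l|\le\Theta$. Put $\hat\epsilon_i=Y_i-\tilde Q(U_i)$.

**Selection step.** Estimate the measure $f_0G$ by placing mass $1/(N\operatorname{vol}\{|u|\le1\})$ at each $\hat\epsilon_i$ with $|U_i|\le1$. Mark with a hat the functionals computed from this estimate. Let $\hat w=w_{\hat{\mathbf c}}$, where $\hat{\mathbf c}$ minimizes the strongly convex function

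$$\hat{\mathcal C}(\mathbf c)=\hat\Pi_{a,b}(w_{\mathbf c})+J\,|\hat M(w_{\mathbf c})-\mathbf 1_v|+|\mathbf c|^2/J. \tag{2.4}$$

**Update step.** Set

$$\hat\theta=h^{-|v|}\Big\{\tilde Q_v+\frac1N\sum_{i=1}^n\hat w(U_i,\hat\epsilon_i)\Big\}. \tag{2.5}$$

Sample splitting would not make $\hat w$ independent of the noise, since the adversary sees the whole sample. The last term of (2.4) instead keeps $\hat w$ close to a nonrandom score under every attack.

### 2.2 Theoretical properties

The first theorem extends the bias, variance and normality results of Yao, Lindsay and Li (2012) to a data-driven score and corrupted data. Write $R(u)=\delta^{-1}\{m(hu)-\sum_l\theta_l(hu)^l\}$, so that $|R(u)|\le L|u|^\beta$. Constants $c,C$ and $o(\cdot)$ terms are uniform over the model and the adversary, for fixed $f_0$, $G$ and modulus of continuity.

**Theorem 2.1.** *Assume (A1)–(A4). There is a nonrandom score $w^*$ with*

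$$\Pi_{a,b}(w^*)\le\rho(a,b)+o(1),\qquad M(w^*)=\mathbf 1_v+O(1/J),$$

*and an event $E$, determined by the original sample, with $P(E^c)\le\exp(-cJz^2)$, such that the following holds. On $E$, if at most $k^*\le N\delta^{1/2}$ pairs are replaced and $b^*=k^*/(N\delta)$, then*

$$\Big|\frac{\hat\theta-\theta}{h^{\beta-|v|}}-T_n-\int\kappa_{w^*}R\,du\Big|\le b^*\operatorname{osc}(w^*)+C(1+b^*)J^{-1/2}. \tag{2.6}$$

*In the same circumstances, the estimated values of $B$, $\|\cdot\|$ and $\operatorname{osc}$ at $\hat w$ differ from the true values at $w^*$ by $o(1/J)$. Here*

$$T_n=\frac1{N\delta}\sum_{i=1}^n\{w^*(U_i,\epsilon_i)-\mathrm Ew^*(U_i,\epsilon_i)\}$$

*is formed from the original sample, and the Lévy distance between the law of $zT_n$ and $N(0,a^2\|w^*\|^2)$ tends to zero.*

Our main result shows that no estimator does better.

**Theorem 2.2.** *Assume (A1)–(A4).*

*(a) The estimator (2.5) satisfies $r(\hat\theta,k)\le\rho_n(k)+o(h^{\beta-|v|})$.*

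*(b) If $k_+,k_-$ are nonnegative integers with $k_++k_-=2k$, then every estimator $\check\theta$ satisfies*

$$r(\check\theta,k_+)+r(\check\theta,k_-)\ge2\rho_n(k)-o(h^{\beta-|v|}).$$

*This holds even in a submodel where $\epsilon$ is independent of $X$ and both laws are known.*

*In particular, for integer $k$, $\inf_{\check\theta}r(\check\theta,k)=h^{\beta-|v|}\{\rho(a,b)+o(1)\}$.*

If $G$ has an absolutely continuous density $g$, let $\psi=-g'/g$ and $I=\int\psi^2dG$. Otherwise let $I=\infty$. If $G$ has a density whose distributional derivative $Dg$ is a finite measure, let $V=|Dg|(\mathbb R)$. Otherwise let $V=\infty$. Always $V\le\sqrt I$.

By Theorem 2.4(a) below, $\rho(a,b)$ stays away from zero if $I<\infty$, or if $V<\infty$ and $\liminf k/k_c>0$. In these cases the ratio of $r(\hat\theta,k)$ to the minimax risk tends to one. If $V=\infty$, or if $I=\infty$ and $k=o(k_c)$, the theorem says only that both risks are $o(h^{\beta-|v|})$.

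We next remove the need to know $k$. Suppose only that $k\le\bar k$, where $\bar k=o(n)$ is given. Put

$$k_j=k_c\{\exp(j/\sqrt z)-1\},\qquad z_j^2=z^2+(j+1)z,\qquad j=0,1,\dots,$$

stopping at the first $j$ with $k_j\ge\bar k$. Let $\hat\theta_j$ be (2.5) computed with $(k_j,z_j)$ in place of $(k,z)$. From the quantities in that computation form

$$A_j=h^{\beta-|v|}\{\hat\Pi_{a,0}(\hat w)+J^{-1/3}\},\qquad O_j=h^{\beta-|v|}\operatorname{osc}(\hat w)/(N\delta).$$

Starting from $\hat\theta_0$, project successively onto the intervals $\hat\theta_j\pm(A_j-A_0)_+$ for $j=1,2,\dots$. Call the result $\hat\theta_{\rm ad}$.

**Theorem 2.3.** *Assume (A1)–(A4), $I<\infty$, $\alpha\to0$ and $\bar k=o(n)$. Let $k,k'$ range over the integers in $[0,\bar k]$.*

*(a) Uniformly in $k$,*

$$r(\hat\theta_{\rm ad},k)\le\{1+o(1)\}\{2\rho_n(k/2)-\rho_n(0)\}.$$

*Conversely, if $r(\check\theta,0)\le\{1+o(1)\}\rho_n(0)$, then $r(\check\theta,k)\ge\{1-o(1)\}\{2\rho_n(k/2)-\rho_n(0)\}$ uniformly in $k$.*

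*(b) The risk curve $r_n(k)=r(\check\theta,k)$ of any estimator satisfies*

$$r_n(k)+r_n(k')\ge\{2-o(1)\}\,\rho_n\{(k+k')/2\}\quad\text{for all }k,k'. \tag{2.7}$$

*Conversely, if given numbers $r_n(k)$ satisfy (2.7) with a fixed constant above $2$ in place of $2-o(1)$, then for large $n$ one estimator has risk at most $r_n(k)$ for every $k$.*

Thus $\hat\theta_{\rm ad}$ is minimax on clean data and is uniformly the most robust estimator with that property.

### 2.3 Optimal score and relative efficiency

For a polynomial $Q$, let

$$m_Q(u)=\operatorname{sign}\{Q(u)\}\,(|Q(u)|-L|u|^\beta)_+.$$

This function has compact support because $p<\beta$. For $q=1,2$, let $C_q=\sup\{Q_v:\int|m_Q|^q\le1\}$, which depends only on $\beta,L,d$ and $v$.

**Theorem 2.4.**

*(a) For every $G$,*

$$\rho(s,0)=C_2\Big(\frac{s^2}{f_0I}\Big)^{\frac{\beta-|v|}{2\beta+d}},\qquad \rho(0,b)=C_1\Big(\frac{2b}{f_0V}\Big)^{\frac{\beta-|v|}{\beta+d}}.$$

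*(b) Assume (A1)–(A4), $I<\infty$, $\alpha$ fixed and $k=o(k_c)$. Let $Q$ maximize $Q_v$ subject to $f_0I\int m_Q^2\le1$. Some multiple $\kappa$ of $m_Q$ has moment vector $\mathbf 1_v$, and under any attack on $k$ pairs*

$$\sqrt{nh^{d+2|v|}}\Big(\hat\theta-\theta-h^{\beta-|v|}\int\kappa R\Big)\xrightarrow{L}N\Big(0,\frac{\int\kappa^2}{f_0I}\Big).$$

*(c) If $I<\infty$ and $G$ is not a centered normal law, then (1.1), computed under $G$, satisfies $\inf_\sigma v(\sigma)>1/I$.*

*(d) Let $G$ be symmetric with $I<\infty$, and let $v=0$ and $\beta\le2$. For $r,\tau>0$ put*

$$m_r(u)=(r-L|u|^\beta)_+,\qquad t(u,e)=\max[-\tau,\min\{\tau,m_r(u)\psi(e)\}].$$

*Then $\rho(s,b)=r$ at $s=\|t\|$ and $b=\frac12\int|m_r\psi-t|\,d\mu$. Every pair $s,b>0$ arises in this way. If $G$ is normal and $s,b>0$, restricting (2.2) to products $K(u)\chi(e)$ strictly increases the infimum.*

By (b) and (c), the variance factor is that of local likelihood with the true error law. It is strictly below that of optimally tuned LMR for every nonnormal law with finite information. Part (d) shows that in the critical range the *product* of kernel and likelihood score is clipped. The influence function of a local M-estimator, including LMR, is a product $K(u)\chi(e)$ and in general cannot take this shape.

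## 3 Examples

Take $d=1$, $\beta=2$ and $v=0$, the setting of local linear regression. Then $\int m_r=\frac43r^{3/2}L^{-1/2}$ and $\int m_r^2=\frac{16}{15}r^{5/2}L^{-1/2}$. For $I<\infty$, the minimax risk is asymptotic to

$$\Big(\frac{15z^2\sqrt L}{16nf_0I}\Big)^{2/5}\quad\text{if }k/k_c\to0,\qquad \Big(\frac{3k\sqrt L}{2nf_0V}\Big)^{2/3}\quad\text{if }k/k_c\to\infty, \tag{3.1}$$

where $k_c=z^{6/5}n^{2/5}$. In the second range, with $\alpha\to0$, Theorem 2.3 shows that full efficiency on clean data costs exactly the factor $2^{1/3}$.

**Laplace errors.** Let $g(e)=\frac12\exp(-|e|)$ and $f_0=L=1$. Taking $\tau=r(1-y^2)$ in Theorem 2.4(d) gives the whole transition. The value $r=\rho_n(k)$ solves

$$\frac{z^2}n=\frac8{15}r^{5/2}(2-5y^3+3y^5),\qquad\frac kn=\frac23r^{3/2}y^3,\qquad0\le y<1.$$

Here $t$ is the sign function times an Epanechnikov kernel whose top flattens as $k$ grows.

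**Uniform errors.** For the uniform law on $[-1,1]$ we have $I=\infty$ and $V=1$. Since $Dg$ is singular, Lemma A.1 gives $\rho(s,b)=\rho(0,b)$ for all $s$. The second formula in (3.1) therefore holds as soon as $\liminf k/k_c>0$.

## 4 Discussion

The closest earlier results are those of Young, Shah and Samworth (2026) for clean data and of Zhao and Wan (2024) for replaced observations. The clean-data variance factor $1/I$ is not new. Our contribution is the exact risk under an unknown error law in the presence of outliers, together with the tradeoff in Theorem 2.3.

Several ideas come from elsewhere. Clipped likelihood ratios and their optimality for this risk in parametric models are due to Huber (1968) and Rieder (1980). Joint clipping of design and residual is the Hampel–Krasker construction (Krasker, 1980). The class (2.1) and the kernels $m_Q$ go back to Sacks and Ylvisaker (1978), and the duality with a hardest pair of functions follows Donoho (1994) and Armstrong and Kolesár (2018). Scores were estimated from moments by Cox (1985) and Newey (1988), and Chichignoud and Lederer (2014) select a loss and a kernel by minimizing an estimated variance. The wide-window correction for model (N) is a version of the outrigger of Young, Shah and Samworth. The successive projections combine the method of Lepski (1990) with the limited translation rule of Efron and Morris (1971).

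For $\beta\le1$ the least favorable functions are Hölder with constant $L$, so the results also hold on Hölder balls. For larger $\beta$ the constants refer to the class (2.1). Convergence is not claimed to be uniform in $G$, and finite-sample performance has not been studied. With asymmetric errors the target is the location defined by $\ell$, not the mean. In that case we need more smoothness in $x$ than LMR with a fixed $\sigma$ does.

## APPENDIX: PROOFS

Let BL be the set of functions on $\mathbb R$ that are bounded by one and have Lipschitz constant at most one. Fix $f_0$, $G$ and a nondecreasing $\omega$ with $\omega(0+)=0$. Conditions (A2) and (A3) are required only on a fixed ball about $0$ of volume at most $1/f_0$.

**Technical Conditions:**

**(A1)** $m$ is measurable and satisfies (2.1).

**(A2)** $|f(x)\mathrm E\{\chi(\epsilon)\mid X=x\}-f_0\int\chi\,dG|\le\omega(|x|)$ for all $\chi\in\mathrm{BL}$.

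**(A3)** A specified one of the following holds.

- (S) Given $X=x$, the error is symmetric about $0$.
- (N) The first three derivatives of $\ell$ are bounded, $\mathrm E\{\ell'(\epsilon)\mid X=x\}=0$, $\int\ell''dG>0$, and $\int\{\ell(e+\tau)-\ell(e)\}G(de)>0$ for $\tau\ne0$. Moreover, for each $\chi\in\mathrm{BL}$, the function $f(x)\mathrm E\{\chi(\epsilon)\mid X=x\}$ is within $|x|^\beta\omega(|x|)$ of a polynomial of degree at most $\beta$.

**(A4)** $k=o(n)$, $\sup_n\alpha<1/2$ and $\log(1/\alpha)=o(n)$. As $h\to0$, the integer $J=J(h)$ tends to infinity and $J^q\{h+\omega(Jh)\}\to0$ for every $q$.

The model consists of all distributions satisfying (A1)–(A3). Under (S), the loss $\log\cosh$ has the properties in the first sentence of (N). A suitable $J$ exists for every $\omega$, and $J=\lceil\log(1/h)\rceil$ serves for all Hölder moduli at once. Condition (A4) implies $h\to0$.

Below, $\eta$ denotes a nonrandom quantity, changing from line to line, that is $o(J^{-q})$ for every $q$. Examples are $\delta$ and $\omega(Jh)$. This property is preserved under positive powers and under multiplication by powers of $J$.

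When $V<\infty$, call $(Q,t,\nu)$ *feasible* for $(s,b)$ if $\nu$ is a signed measure whose positive and negative parts each have mass at most $b$, $\|t\|\le s$, and

$$-f_0\,m_Q(u)\,du\,Dg(de)=t\,d\mu+d\nu. \tag{A.1}$$

**Lemma A.1.**

*(a) The function $\rho$ is finite, concave, nondecreasing and continuous on $[0,\infty)^2$.*

*(b) For a feasible triple and any score,*

$$Q\cdot M(w)\le B(w)+\langle t,w\rangle+b\operatorname{osc}(w). \tag{A.2}$$

*Hence $Q_v\le\rho(s,b)$.*

*(c) The infimum in (2.2) may be restricted to $C_c^\infty(\mathbb R^{d+1})$. If $\rho(s,b)>0$, then $V<\infty$ and some feasible triple has $Q_v=\rho(s,b)$, with $t$ and $\nu$ vanishing where $m_Q=0$.*

**Proof.** (a) Choose $\chi\in C_c^\infty$ with $\int\chi'dG\ne0$. The products $K(u)\chi(e)$ show that $M$ takes every value on $C_c^\infty$, so $\rho$ is finite. As an infimum of nondecreasing affine functions, $\rho$ is concave, nondecreasing and upper semicontinuous. Lower semicontinuity follows from monotonicity and from $\rho(\lambda s,\lambda b)\ge\lambda\rho(s,b)$ for $0<\lambda<1$.

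(b) Integration by parts and (A.1) give $\int m_Q\kappa_w=\langle t,w\rangle+\int w\,d\nu$. The last integral is at most $b\operatorname{osc}(w)$, since $\inf w\le0\le\sup w$. Finally, $|Q-m_Q|\le L|u|^\beta$.

(c) Let $F(y)$ be the infimum of $\Pi_{s,b}(w)$ over $w\in C_c^\infty$ with $M(w)=y$. We may assume $F(\mathbf 1_v)>0$, since otherwise there is nothing to prove. The function $F$ is finite and sublinear, so some $Q$ satisfies $Q\cdot y\le F(y)$ for all $y$, with $Q_v=F(\mathbf 1_v)$. Thus $\int Q\kappa_w\le\Pi_{s,b}(w)$ on $C_c^\infty$.

Embed $w$ as $(\kappa_w,w,w)$ in $L^1(|u|^\beta du)\times L^2(\mu)\times C_0(\mathbb R^{d+1})$, and regard the three terms of $\Pi_{s,b}$ as seminorms on the three factors. The Hahn–Banach and Riesz theorems give $\tilde m$, $t$ and $\nu$ such that

$$\int\tilde m\,\kappa_w\,du=\langle t,w\rangle+\int w\,d\nu\qquad(w\in C_c^\infty), \tag{A.3}$$

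where $|\tilde m-Q|\le L|u|^\beta$, $\|t\|\le s$, and $\int\zeta\,d\nu\le b\operatorname{osc}(\zeta)$ for $\zeta\in C_0$. Taking $0\le\pm\zeta\le1$ bounds both parts of $\nu$ by $b$.

The number $m_Q(u)$ is the point nearest zero in the interval $Q(u)\pm L|u|^\beta$. Hence $m_Q=\lambda\tilde m$ for a Borel function $0\le\lambda(u)\le1$ that vanishes where $m_Q$ does. Since $Q\ne0$ and $p<\beta$, the function $m_Q$ is nonzero on an open set. So some $K\in C_c^\infty$ has $\int K\tilde m\ne0$.

With $w=K\chi$, (A.3) gives $|\int\chi'dG|\le C\sup|\chi|$ for all test functions $\chi$. Therefore $V<\infty$, and (A.3) is an identity between measures. Multiplying it by $\lambda(u)$ gives a feasible triple. By (b), $F(\mathbf 1_v)\le\rho(s,b)$, and the reverse inequality is trivial. □

**Lemma A.2.** *The infimum of $\Pi_{s,b}(w)$ over $w$ in the span of the dictionary with $M(w)=\mathbf 1_v$ equals $\rho(s,b)$.*

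**Proof.** In Schwartz space, the closed span of the $\phi_\sigma'$ contains $e\exp(-\tau e^2)$ for $\tau>0$ and all its derivatives in $\tau$. It therefore contains the odd Hermite functions. Hermite expansions converge in Schwartz space (Reed and Simon, 1980, Appendix to Section V.3), so it contains all odd Schwartz functions. Likewise the $\phi_\sigma$ generate the even ones.

Let $w\in C_c^\infty$. Under (S), replace $w$ by its odd part in $e$. This preserves $\kappa_w$ and increases neither $\|w\|$ nor $\operatorname{osc}(w)$. Freeze $u$ on small rational boxes and apply the preceding paragraph. We obtain finite sums of terms $K(u)\chi(e)$, supported in a fixed bounded set of $u$, that approximate $w$ and $\partial_ew$ uniformly. Here $\chi$ is some $\phi'_\sigma$ under (S), and some $\phi_\sigma$ or $\phi'_\sigma$ under (N). These sums approximate $M(w)$ and $\Pi_{s,b}(w)$.

Under (N) each term needs a correction. Put $\gamma=\int\chi'dG/\int\ell''dG$. The moment vectors of rational boxes are rational and span the whole space. So there are rational step functions $H_l$ with $\int u^{l'}H_l=1\{l=l'\}$ for $|l|,|l'|\le\beta$. For integer $T$ let

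$$K^T(u)=\sum_{|l|\le\beta}\Big(\int y^lK(y)\,dy\Big)T^{-d-|l|}H_l(u/T).$$

Then $(K-K^T)\chi+\gamma K^T\ell'$ lies in the span and has the same $\kappa$ as $K\chi$. It converges to $K\chi$ uniformly and in $L^2(\mu)$ as $T\to\infty$.

In either model, the image of the span under $M$ is therefore dense, and so is the whole finite-dimensional space. Adding small multiples of finitely many fixed elements restores $M=\mathbf 1_v$ exactly. Lemma A.1(c) completes the proof. □

**Proof of Theorem 2.1.** Write $P_N\xi=N^{-1}\sum_i\xi(U_i,\epsilon_i)$ for the original sample, so that

$$\mathrm EP_N\xi=\int f(hu)\,\mathrm E\{\xi(u,\epsilon)\mid X=hu\}\,du.$$

Suppose that $\xi$ vanishes for $|u|>T$, where $1\le T\le J$. Since $N\delta^2\ge z^2$, Bernstein's inequality gives

$$|P_N\xi-\mathrm EP_N\xi|\le\sup|\xi|\,T^{d/2}J^{1/2}\delta \tag{A.4}$$

outside an event of probability $2\exp(-cJz^2)$. Let $E$ be the event that (A.4) holds for the following $O(J^2)$ functions, where $j,j'\le J$ and $|l|,|l'|\le p$:

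- with $T=1$, the products of $1\{|u|\le1\}$ with $1$, $u^l\ell'$, $u^{l+l'}\ell''$, $\chi_j'$, $\chi_j\chi_{j'}$, and $\ell\{e-D(u)\}-\ell(e)$ for $D$ in a fixed finite net chosen below;
- with $T=J$, the functions $1\{|u|\le J\}$, $w_j$, $u^lK_j\chi_j'$ and $RK_j\chi_j'$.

As $z$ is bounded away from zero, $P(E^c)\le\exp(-cJz^2)$ for large $n$. We work on $E$.

*Pilot.* Let $Q^0_l=h^{|l|}\theta_l$ and

$$\Lambda(D)=P_N\big(1\{|u|\le1\}[\ell\{e-D(u)\}-\ell(e)]\big).$$

We claim that $\Lambda(D)\ge c|D|^2-CJ^{1/2}\delta|D|$ whenever $\max_l|D_l|\le2\Theta$. For $|D|$ below a small constant, this follows from Taylor's formula: the linear term has mean zero, and the Hessian converges to a positive definite matrix. On the remaining compact set, the limit of $\mathrm E\Lambda(D)$ is continuous and positive by (A2) and (A3). Since $\Lambda$ is $C$-Lipschitz, a sufficiently fine fixed net gives $\Lambda\ge c$ there. This proves the claim.

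The increment of the observed pilot criterion from $Q^0$ to $Q^0+D$, divided by $N$, differs from $\Lambda(D)$ by at most $C(\delta+k^*/N)|D|$, because $\ell'$ and $\ell''$ are bounded. This increment is nonpositive at $D=\tilde Q-Q^0$. For this $D$, therefore,

$$|D|\le C\delta(J^{1/2}+b^*)\le\eta. \tag{A.5}$$

*Selection.* Let $\mathcal C$ be (2.4) without hats, let $\mathbf c^*$ minimize it, and put $w^*=w_{\mathbf c^*}$. Both criteria equal $J$ at $0$, so $|\mathbf c^*|,|\hat{\mathbf c}|\le J$.

A fixed element of the span with $M=\mathbf 1_v$ has penalty $O(1/J)$. Lemmas A.1(a) and A.2, applied along subsequences on which $(a,b)$ converges, give $\mathcal C(\mathbf c^*)\le\rho(a,b)+o(1)$. This proves both assertions about $w^*$.

By (A2), (A.4), (A.5) and $k^*/N\le\delta^{1/2}$, the estimates of $f_0\int\chi_j'dG$ and $f_0\int\chi_j\chi_{j'}dG$ have error at most $\eta$. The same is then true of the estimates of $M$, $B$, $\|\cdot\|$ and $\mathcal C$, uniformly on $|\mathbf c|\le J$. Strong convexity gives

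$$|\hat{\mathbf c}-\mathbf c^*|^2/J\le\mathcal C(\hat{\mathbf c})-\mathcal C(\mathbf c^*)\le2\eta.$$

Hence $|\hat{\mathbf c}-\mathbf c^*|\le\eta$, and the assertion about the estimated functionals follows.

*Update.* Restoring the original pairs in (2.5), with $\hat w$ and $\tilde Q$ held fixed, changes the expression in braces by at most $\delta b^*\operatorname{osc}(\hat w)$. An original pair has residual $\epsilon_i+\Delta(U_i)$, where $\Delta=\delta R-D$. On $|u|\le J$ we have $|\Delta|\le CJ^{\beta+1/2}\delta(1+b^*)\le\eta$. Taylor's formula, (A2) and (A.4) give

$$\frac1N\sum_iw_j\{U_i,\epsilon_i+\Delta(U_i)\}=P_Nw_j+\int\kappa_{w_j}\Delta\,du+O\{\eta\delta(1+b^*)\}. \tag{A.6}$$

The mean of $P_Nw_j$ is zero under (S), and also when $\chi_j$ is a multiple of $\ell'$. In the other cases, (N) and the vanishing moments of $K_j$ bound it by $CJ^{d+\beta}\delta\,\omega(Jh)\le\eta\delta$.

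Each term on the right of (A.6) is thus at most $\delta(1+b^*)$ times a power of $J$. We may therefore multiply by $\hat c_j$, sum over $j$, and replace $\hat{\mathbf c}$ by $\mathbf c^*$ without changing the order of the remainder. It follows that

$$h^{|v|}(\hat\theta-\theta)=\delta T_n+\delta\int\kappa_{w^*}R+\{\mathbf 1_v-M(w^*)\}\cdot D,$$

up to an error of at most $\delta b^*\operatorname{osc}(w^*)+\eta\delta(1+b^*)$. With (A.5), this is (2.6).

Finally, $\operatorname{var}(zT_n)=a^2\|w^*\|^2+O(\eta)=O(1)$. The summands of $T_n$ are bounded by $2J^{3/2}/(N\delta)\le\eta/z^2$. Lindeberg's theorem gives the normal approximation. □

The same bounds and Bernstein's inequality give, for bounded $x>0$,

$$P(\pm T_n>x)\le\exp\Big\{-\frac{z^2x^2}{2(a^2\|w^*\|^2+\eta)}\Big\}. \tag{A.7}$$

The lower bound uses a standard change of measure.

**Lemma A.3.** *Let $q_\pm$ be densities depending on $n$, and write $\sqrt{q_\pm}=S(1\pm\zeta)$ with $|\zeta|\le1$. Suppose that $\sigma_n^2=4n\int S^2\zeta^2=o(n)$ and $\int S^2|\zeta|^3=o(\int S^2\zeta^2)$. Let $\mathcal E_n$ be the smallest sum of error probabilities in testing $q_+^{\otimes n}$ against $q_-^{\otimes n}$. If $\sigma_n\to\sigma\in(0,\infty)$, then $\mathcal E_n\to2\Phi(-\sigma)$. If $\sigma_n\to\infty$, then $\mathcal E_n\ge\exp[-\{1+o(1)\}\sigma_n^2/2]$.*

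**Proof.** We have $\int\sqrt{q_+q_-}=1-\sigma_n^2/(2n)$. Let $W=2\sum_i\operatorname{artanh}\zeta_i$ be half the log likelihood ratio, with observations drawn from the density proportional to $S^2(1-\zeta^2)$. Then

$$\mathcal E_n=\int\min(q_+^{\otimes n},q_-^{\otimes n})=\{1-\sigma_n^2/(2n)\}^n\,\mathrm E\exp(-|W|).$$

Now $\int S^2\zeta=0$, and $(1-\zeta^2)(\operatorname{artanh}\zeta)^j=\zeta^j+O(|\zeta|^3)$ on $(-1,1)$ for $j=1,2,3$. Hence $\mathrm EW=o(\sigma_n^2)$ and $\operatorname{var}W\sim\sigma_n^2$, and the third absolute moments of the summands add up to $o(\sigma_n^2)$.

In the first case $W\to N(0,\sigma^2)$ in law, which gives the limit $2\Phi(-\sigma)$. In the second case $\mathrm E|W|=o(\sigma_n^2)$, and Jensen's inequality applies. □

**Proof of Theorem 2.2.** It suffices to consider subsequences on which $z$ converges in $(0,\infty]$ and $(a,b)\to(a_0,b_0)$.

(a) Fix $x>0$. Then

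$$\limsup\,\alpha^{-1}P(\pm T_n>a\|w^*\|+x)<1.$$

This follows from the normal approximation when $z$ is bounded, and from (A.7) otherwise. Also $P(E^c)=o(\alpha)$ and $|\int\kappa_{w^*}R|\le B(w^*)$. Thus (2.6) gives $r(\hat\theta,k)\le h^{\beta-|v|}\{\Pi_{a,b}(w^*)+2x\}$ for large $n$.

(b) We may assume that $\rho_0=\rho(a_0,b_0)>0$. Take the triple of Lemma A.1(c) and fix $0<\lambda<1$. Write $m_0=\lambda m_Q$, and multiply $t$ and $\nu$ by $\lambda$. Let $f=f_0$ on the fixed ball, and define

$$p_\pm(x,y)=f(x)\,g\{y\mp\delta m_0(x/h)\}.$$

For large $n$ both densities belong to the model, and their targets are $\theta_\pm=\pm\lambda\rho_0h^{\beta-|v|}$. We construct densities $q_\pm$ that the adversary can imitate.

*Case $b_0=0$.* Here $\nu=0$, so (A.1) forces $I<\infty$ and $t=m_0\psi$. Take $q_\pm=p_\pm$. Since $\sqrt g$ has derivative $-\psi\sqrt g/2$ in $L^2$, the function $2S\zeta/\delta$, in the variables $(u,y)$ with $u=x/h$, converges in $L^2$ to $t\sqrt{f_0g}$. Also $\zeta\to0$ wherever $g>0$. The hypotheses of Lemma A.3 follow, with

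$$\sigma_n^2=N\delta^2\{\|t\|^2+o(1)\}. \tag{A.8}$$

*Case $b_0>0$.* Transfer $t1\{|t|>T\}\mu$, whose total variation is at most $\|t\|^2/T$, to $\nu$. For large $T$ this makes $t$ bounded and leaves both parts of $\nu$ with mass at most some $b_1<b_0$.

Pass to a subsequence with $k_+/(2k)\to\pi\in[0,1]$. Put $\bar p=(1-\pi)p_++\pi p_-$ and $\bar t=\int t(x/h,y)\bar p=O(h^d)$. With $\xi=\delta\{t(x/h,y)-\bar t\}$, define

$$q_+=\bar p\,(1+2\pi\xi),\qquad q_-=\bar p\,\{1-2(1-\pi)\xi\}.$$

These are densities for large $n$. If $\|t\|=0$, take $t\equiv0$, so that $q_+=q_-$. Otherwise $\zeta=O(\delta)$ uniformly and $\sqrt{q_+}-\sqrt{q_-}=\sqrt{\bar p}\,\xi\{1+O(\delta)\}$. Lemma A.3 then applies, again with (A.8).

We have $p_+-q_+=2\pi\Xi$ and $p_--q_-=-2(1-\pi)\Xi$, where

$$\Xi=\Xi_0+\delta\bar t\bar p,\qquad\Xi_0=\tfrac12(p_+-p_-)-\delta\,t(x/h,y)\,\bar p.$$

By (A.1), the measure $(2\delta)^{-1}(p_+-p_-)(hu,y)\,du\,dy$ is the average over $|\tau|\le\delta$ of the images of $t\mu+\nu$ under $(u,e)\mapsto(u,e+\tau m_0(u))$. By continuity of translation in $L^1$, the average of the images of $t\mu$ converges to $t\mu$ in total variation. So does $t(u,y)\bar p(hu,y)\,du\,dy$, because $t$ is bounded and has bounded support in $u$.

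Hence both parts of $\Xi_0$ have mass at most $\delta h^d\{b_1+o(1)\}$. Since $\int\Xi=0$ and $\delta\bar t\bar p$ has constant sign,

$$\tfrac12\int|\Xi|\le\delta h^d\{b_1+o(1)\}=\{b_1/b_0+o(1)\}\,k/n.$$

Under $p_+$, let the adversary couple each observation maximally with a draw from $q_+$. It makes the replacements if at most $k_+$ are needed, and otherwise makes none. If $\pi=0$, none is needed. If $\pi>0$, the number needed is binomial with mean at most $\{b_1/b_0+o(1)\}k_+$, and $k_+\ge cN\delta\ge cz^2/\delta$. The budget is then exceeded with probability at most $\exp(-cz^2/\delta)=o(\alpha)$. The same argument applies under $p_-$.

*Conclusion.* In both cases the observed samples have laws within $o(\alpha)$ of $q_\pm^{\otimes n}$ in total variation. Suppose that $r(\check\theta,k_+)+r(\check\theta,k_-)<\theta_+-\theta_-$ infinitely often. Comparing $\check\theta$ with a point strictly between $\theta_-+r(\check\theta,k_-)$ and $\theta_+-r(\check\theta,k_+)$ gives $\mathcal E_n\le\{2+o(1)\}\alpha$.

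This is impossible if $t=0$, for then $\mathcal E_n=1$. Otherwise $a_0>0$, and (A.8) gives $\sigma_n/z\to\|t\|/a_0\in(0,\lambda]$, which contradicts Lemma A.3. Letting $\lambda\uparrow1$ and using the continuity of $\rho$ proves (b). □

**Proof of Theorem 2.3.** We use Theorem 2.4(a), whose proof needs only Lemma A.1. It shows that $\rho(a,b)$ is bounded away from zero on $a+b=1$. Theorems 2.1 and 2.2 hold along arbitrary sequences, so their error terms are uniform over the budgets considered. Theorem 2.2(b) therefore gives (2.7), and taking $k'=0$ gives the converse in (a).

Two facts about the grid hold uniformly:

- $\rho(z_j/\sqrt n,k_j/n)\sim\rho_n(k_j)$;
- $\rho_n(k_j)\sim\rho_n(x)$ when $k_j$ is the first grid point at or above $x\in[0,\bar k]$.

For the first, (2.3) reduces the claim to comparing $\rho(z_j/z,k_j/k_c)$ with $\rho(1,k_j/k_c)$. Here $z_j^2/z^2=1+o(1)\{1+\log(1+k_j/k_c)\}$. If $k_j/k_c$ is bounded, use continuity. If it diverges, (2.3) and continuity show that both quantities are asymptotic to $\rho(0,k_j/k_c)$.

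For the second, note that $k_j+k_c\le\{1+o(1)\}(x+k_c)$. Use continuity when $x/k_c$ is bounded and concavity when it diverges. These facts also show that the bandwidths on the grid tend to zero uniformly.

Now work on the event that, for every $j$, the corresponding event $E$ occurs and $|T_n|\le a\|w^*\|+J^{-1/2}$. By (A.7), its complement has probability at most $3\sum_j\exp(-z_j^2/2)=o(\alpha)$. Suppose that at most $k$ pairs are replaced. For every $j$ with $2k_j\ge k$, Theorem 2.1 gives

$$|\hat\theta_j-\theta|\le A_j+kO_j,\qquad A_j+k_jO_j\le\{1+o(1)\}\rho_n(k_j),\qquad A_j\ge\rho_n(0). \tag{A.9}$$

For the last inequality, correct $w^*$ by $O(1/J)$ multiples of fixed scores so that $M=\mathbf 1_v$. This shows that $\Pi_{a,0}(w^*)\ge\rho(a,0)-C/J$, and the term $J^{-1/3}$ in $A_j$ absorbs the error.

(a) Put $H=2\rho_n(k/2)-\rho_n(0)$. By concavity, $H\ge\rho_n(k)$. We first show that $A_0=\rho_n(0)+o(H)$. Let $N,\delta,J$ refer to $j=0$. If $k\le N\delta^{1/2}$, the claim follows from Theorem 2.1, as in (A.9). Otherwise $k/k_c\ge\delta^{-1/2}$, so $\rho_n(0)\le\eta H$ by Theorem 2.4(a). For any data, $\hat{\mathcal C}(\hat{\mathbf c})\le J$, whence $A_0\le CJ\rho_n(0)=o(H)$. The claim follows in this case too.

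Thus, whenever $2k_j\ge k$, the $j$th interval has half-width $A_j-\rho_n(0)+o(H)$. At the first such index, which may be $j=0$, every point of the interval is within

$$2A_j+kO_j-\rho_n(0)+o(H)\le\{1+o(1)\}H$$

of $\theta$. For each later index, the distance from $\theta$ to the interval is at most

$$\rho_n(0)+kO_j+o(H)\le\rho_n(0)+\frac k{k_j}\big[\{1+o(1)\}\rho_n(k_j)-\rho_n(0)\big]+o(H)\le\{1+o(1)\}H,$$

by (A.9) and concavity. After projection onto an interval, the error is at most the larger of the previous error and the distance from $\theta$ to that interval. Hence $|\hat\theta_{\rm ad}-\theta|\le\{1+o(1)\}H$.

(b) Let $\mathcal S(k')$ be the intersection of the intervals $\hat\theta_j\pm(A_j+k'O_j)$ over all $j$ with $2k_j\ge k'$. Define

$$\check\theta=\sup\{\theta'-r_n(k'):0\le k'\le\bar k,\ \theta'\in\mathcal S(k')\},$$

and put $\check\theta=0$ if all these sets are empty. By (A.9), $\theta\in\mathcal S(k)$, so $\check\theta\ge\theta-r_n(k)$.

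For $\theta'\in\mathcal S(k')$, take the first $j$ with $2k_j\ge k+k'$. Then

$$\theta'-\theta\le2A_j+(k+k')O_j\le\{2+o(1)\}\rho_n\{(k+k')/2\}\le r_n(k)+r_n(k').$$

Hence $\check\theta\le\theta+r_n(k)$. □

**Proof of Theorem 2.4.** (a) Let $Q\ne0$. If $b=0$, (A.1) is feasible exactly when $I<\infty$ and $f_0I\int m_Q^2\le s^2$. If $s=0$, it is feasible exactly when $f_0V\int|m_Q|\le2b$, because $Dg$ has total mass zero. Replacing $Q(u)$ by $\tau^\beta Q(u/\tau)$ multiplies $Q_v$ by $\tau^{\beta-|v|}$ and $\int|m_Q|^q$ by $\tau^{q\beta+d}$. Now apply Lemma A.1.

(b) Here $a\to1$ and $b\to0$. Put $t=m_Q\psi$. Then $\|t\|=1$ by the scaling in (a). Theorem 2.1 gives

$$\rho(1,0)+o(1)=\int(Q-m_Q)\kappa_{w^*}+\langle t,w^*\rangle\le B(w^*)+\|w^*\|+b\operatorname{osc}(w^*)\le\rho(1,0)+o(1).$$

The inequality in the middle holds term by term, so each of its three gaps tends to zero. Thus $b\operatorname{osc}(w^*)\to0$, and $w^*-\|w^*\|t\to0$ in $L^2(\mu)$. Outside a large ball, $|Q-m_Q|\le L|u|^\beta/2$, so the integral of $|u|^\beta|\kappa_{w^*}|$ over that region also tends to zero.

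Since $\kappa_w=f_0\int w\psi\,dG$, it follows that $\kappa_{w^*}-\|w^*\|f_0Im_Q\to0$ in $L^1\{(1+|u|^\beta)du\}$. As $M(w^*)\to\mathbf 1_v$, the norms $\|w^*\|$ converge. Hence $\kappa_{w^*}\to\kappa$ in this space, and $\|w^*\|^2\to\int\kappa^2/(f_0I)$. The result follows from (2.6) and the normal approximation.

(c) We have $\int\phi_\sigma''dG=\int\phi_\sigma'\psi\,dG$, so $v(\sigma)\ge1/I$ by the Cauchy–Schwarz inequality. Suppose that the infimum equals $1/I$. Then some sequence $c_je\exp\{-e^2/(2\sigma_j^2)\}$ converges to $\psi$ in $L^2(G)$ and $G$-almost everywhere, with $\sigma_j\to\sigma\in[0,\infty]$.

Compare two points of convergence at which $\psi\ne0$ and the values of $|e|$ differ. This shows that $\sigma>0$ and that $c_j$ has a finite limit $c_0$. So $g'=-c_0e\exp\{-e^2/(2\sigma^2)\}g$ almost everywhere. This equation has a nonzero integrable solution only if $\sigma=\infty$ and $c_0>0$, in which case $G$ is centered normal.

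(d) By symmetry, the triple with $Q\equiv r$ and $\nu=(m_r\psi-t)\mu$ is feasible, so $\rho(s,b)\ge r$. Let $(Q',t',\nu')$ be any feasible triple, and put $\kappa(u)=f_0\int t\psi\,dG$. This function is even, nonnegative and not identically zero, and it vanishes where $m_r$ does. Since $p\le1$ and $m_{Q'}\ge Q'-L|u|^\beta$,

$$\int(Q'_0-L|u|^\beta)\kappa\le\int m_{Q'}\kappa=\langle t',t\rangle+\int t\,d\nu'\le s^2+2\tau b=\int m_r\kappa=\int(r-L|u|^\beta)\kappa.$$

Hence $Q_0'\le r$, and $\rho(s,b)=r$.

As $\tau$ increases from $0$ to $\infty$, the point $(s,b)$ moves continuously from the positive $b$-axis to the positive $s$-axis. Multiplying $r$ and $\tau$ by $\lambda^\beta$ multiplies $s$ by $\lambda^{\beta+d/2}$ and $b$ by $\lambda^{\beta+d}$. Every positive pair is therefore reached.

For normal $G$, the sections $t(u,\cdot)$ at different positive values of $m_r(u)$ are not proportional. The largest singular value $s_1$ of $t$, viewed as a Hilbert–Schmidt kernel, is thus less than $s$. For a product score with $M(w)=\mathbf 1_v$, (A.2) gives

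$$\Pi_{s,b}(w)\ge r+(s-s_1)\|w\|.$$

By (a), choose $s_2$ with $\rho(s_2,0)=r+2$. If $\Pi_{s,b}(w)\le r+1$, then $B(w)\le r+1$, and so $\|w\|\ge1/s_2$. The infimum over products is therefore at least $r+\min\{1,(s-s_1)/s_2\}$. □
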